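# Entry of rational firms never increases the entropy of an oligopoly with one gradient firm, unit-elastic demand and identical quadratic costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entry is known to enlarge the stability region of several heterogeneous oligopoly games. We ask what it does outside that region. The market has price $1/Q$ and identical quadratic costs, one firm follows the gradient mechanism, and $m$ firms are rational. For every $m\ge1$ and every adjustment speed, we prove that an additional rational firm cannot increase the topological entropy. For each level in $[0,\log 2)$, it strictly enlarges the parameter region where the entropy is at most that level. For $m\ge5$, the entropy is also monotone in the adjustment speed. The type of the entrant matters: for $m\ge2$, a second gradient firm with the same speed enlarges the stability region, yet raises the entropy when that speed is high.

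## 1 General Assumptions

Following Li [8], we consider firms that sell a homogeneous product at the price $1/Q$, where $Q$ is the total supply. All have the cost function $cq_i^2$ with $c>0$, so firm $i$ earns $\Pi_i=q_i/Q-cq_i^2$. We use two of the mechanisms of [8]. A *gradient* firm chooses
$$q_i(t+1)=q_i(t)+kq_i(t)\frac{\partial\Pi_i(t)}{\partial q_i(t)},\qquad k>0.$$
A *rational* firm plays a best response to the current outputs of its rivals. After multiplying all outputs by $\sqrt{2c}$, we may assume that $c=1/2$ and that the speed is
$$\kappa=k\sqrt{2c}.$$

Tramontana et al. [13] and Li [8] found sequences of games whose stability regions grow as firms are added. The duopoly of a gradient firm and a rational firm was analyzed by Li and Jiang [9], and markets with several rational firms by Cavalli et al. [4]. These comparisons concern the local stability of the equilibrium. They leave open whether a market that is still unstable after entry has at least become less chaotic.

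We measure chaos by topological entropy. For one gradient firm and any number of rational firms, we show that a rational entrant never increases it (Proposition 5). Proposition 6 shows that a larger stability region does not by itself imply such a conclusion.

Entropy has been computed for particular duopolies [3, 10], but we know of no theorem on its monotonicity in the number of firms. Monotonicity is delicate even for interval maps. It is classical for the quadratic family [11, 14]. Levin, Shen and van Strien [7] proved it for classes of families $f+t$ and $tf$, and recent papers treat power-law maps [2, 15]. Our maps are algebraic, and entry changes their shape. They approach quadratic maps as $m\to\infty$, so the theory of polynomial-like families [6] would be a natural tool for $m$ beyond an unspecified bound. To reach every $m$, we turn the lifting method of [7] into an explicit inequality.

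## 2 Game of One Gradient Firm

Let $q$ be the output of the gradient firm and $s=q/Q$ its market share. By the first order condition, each of the $m$ rational firms produces $Q/(1+Q^2)$. Hence $s=1-m/(1+Q^2)$, and the game is described by the map $f(q)=q+\kappa\psi(q)$, where
$$q=q(s)=s\sqrt{\frac{m-1+s}{1-s}},\qquad \psi=s(1-s)-q^2=\frac{s(1-(m+1)s)}{1-s}.\tag{1}$$
The function $q(s)$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. The positive equilibrium is $q^*=\sqrt m/(m+1)$, and $|f'(q^*)|<1$ exactly when
$$\kappa<\frac{2m^2+m+1}{(m+1)\sqrt m}.\tag{2}$$

The initial outputs whose trajectories stay nonnegative form a compact invariant set. We write $h(\kappa,m)$ for the topological entropy of $f$ on this set.

Now let $m\ge2$ be a real number, and put
$$\varepsilon=\frac1{m-1},\quad \alpha=1-3\varepsilon,\quad y=\sqrt\varepsilon\,q,\quad S=s(1-s),\quad D=1-\frac{\alpha s}2-\varepsilon s^2.$$
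Differentiation of (1) gives
$$\nu:=s_y=\frac{(1+\varepsilon s)^{1/2}(1-s)^{3/2}}{D},\qquad C:=-\frac{s_{yy}}2=\frac{(1+\varepsilon)(1-s)^2(1-\alpha s/4)}{2D^3},$$
$$\frac{C_y}{C}=-\frac{\sqrt{(1+\varepsilon s)(1-s)}\;M}{(1-\alpha s/4)D^2},\tag{3}$$
where
$$M=\tfrac34(1+5\varepsilon)-\varepsilon s(6-4s)-\tfrac14\varepsilon\alpha s(3-5s+3s^2).$$
Consequently,
$$f''=-2\kappa A,\qquad A=1+\varepsilon B,\qquad B=\nu^2+(1-2s)C.$$

For $s\in[0,1]$ we have $s(6-4s)\le9/4$ and $0\le s(3-5s+3s^2)\le1$, so $M>0$. Thus $\nu$ and $C$ are positive and decreasing on $[0,1)$. It follows that $A$ decreases for $s\le1/2$ and afterwards never exceeds its value at $s=1/2$. Moreover, $A>1-\varepsilon(1+\varepsilon)/2\ge0$. Hence $f$ is strictly concave.

Let $\xi$ be the maximum point of $f$, and let $s_\xi$ and $\eta$ be the corresponding values of $s$ and $y$. The equation $f'(\xi)=0$ reads
$$2-\frac1{\kappa\xi}=\frac{\varepsilon S_y}{y}=\frac{\varepsilon(1-2s)(1-s)^2}{sD}\qquad\text{at }s=s_\xi.\tag{4}$$

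Extend $f$ to $q<0$ by $f(q)=f'(0)q$, and put $\xi_j=f^j(\xi)$. The *kneading sequence* of $f$ is
$$e_j=\operatorname{sign}\big((f^{j-1})'(\xi_1)\,(\xi_j-\xi)\big),\qquad j\ge1.$$
We recall four standard facts [5, 11, 12].

- **(K1)** The entropy is at most $\log2$. It is a nondecreasing function of the kneading sequence, ordered lexicographically.
- **(K2)** The entropy is zero if $\xi_1\le\xi$, or if $\xi_2\ge\xi$, or if $\xi_2\le\xi_4<\xi<\xi_3$.
- **(K3)** Let $\xi<q^*$. If $\xi_3\ge q^*$, the entropy is at most $\frac12\log2$. If $\xi_3\le q^*$, it is at least $\frac12\log 2$.
- **(K4)** If $0<x_0<x_1$, $f(x_0)\ge x_1$ and $f(x_1)\le0$, the entropy is at least $\log2$. This needs only continuity and $f(0)=0$, so it also applies to $m=1$.

We shall work in the coordinate $z=\kappa A(\xi)(q-\xi)$. Put
$$W=\kappa A(\xi)\xi,\qquad b=\kappa A(\xi)(\xi_1-\xi),\qquad a(z)=A(q)/A(\xi),$$
$$a_1(z)=\int_0^1a(tz)\,dt,\qquad a_2(z)=2\int_0^1(1-t)a(tz)\,dt,\qquad \theta=a_2(-W).$$
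The map becomes
$$F(z)=b-z^2a_2(z),\qquad F'(z)=-2za_1(z),$$
and we write $z_j=F^j(0)$. Since $F(-W)=-W$,
$$b=\theta W^2-W.\tag{5}$$
If $s_\xi\le1/2$, then $0<a\le1$ on $[0,\infty)$ and $1\le a_2\le\theta$ on $[-W,0]$. This applies whenever $b>0$, because $b>0$ is equivalent to $\xi<q^*$.

**Proposition 1.** *Let $m\ge2$. If*
$$Z:=2\theta b^2(b-1)<1\tag{6}$$
*at some speed, then (6) holds at all lower speeds. Whenever (6) holds, the entropy is zero.*

*Proof.* Inequality (6) is automatic if $b\le1$. If $b>0$ and $\kappa$ increases, then $\xi$ decreases and $\xi_1$ increases. Hence both $b$ and
$$\theta b=\kappa(\xi_1-\xi)\cdot2\int_0^1tA(t\xi)\,dt$$
increase. This proves the first claim.

For the second, by (K2) we may assume that $b>0$ and $z_2<0$. Then $|z_2|\le b^2-b$, so $b>1$. By (5) and (6),
$$\theta(b^2-b)^2<b<\theta W^2.$$
Thus $z_2>-W$ and $z_3\ge b-\theta z_2^2>0$. Since $|F'|\le2b$ on $[0,b]$,
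$$0\le z_4-z_2\le2b(b-z_3)\le2b\theta z_2^2\le Z|z_2|<|z_2|.$$
So $z_2\le z_4<0<z_3$, and (K2) applies. ∎

## 3 Games of Six or More Firms

In this section $m\ge5$ is real, so $0<\varepsilon\le1/4$. A finite part of the kneading sequence can change only where the critical point is periodic. We therefore need the direction in which such parameters are crossed.

### 3.1 A transversality criterion

The lifting of holomorphic motions in the next proof, and its link with the sum (8), are due to Levin, Shen and van Strien [7], building on [11, 14]. What we add is an auxiliary family that makes lifting possible for an explicit open cone of deformations.

**Proposition 2.** *Let $F(z)=b-z^2P(z)$ and $V(z)=V_0+z^2V_2(z)$ with $V_0>0$, where $P$ and $V_2$ are holomorphic near the disc $|z|\le R$ and real on the real axis. Suppose that the orbit $z_j=F^j(0)$ has minimal period $N\ge2$ and lies in $(-R,R)$. Suppose also that $P_*=\min_{|z|\le R}|P|>2/R$ and*
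$$\frac{R^2-b^2}{RV_0}\max_{|z|\le R}\left|\frac{V_2}{P}\right|<2\log\frac{RP_*}2.\tag{7}$$
*Then*
$$\sum_{j=0}^{N-1}\frac{V(z_j)}{(F^j)'(z_1)}>0.\tag{8}$$

*Proof.* We may take $V_0=1$. Put
$$\ell=\log\frac{RP_*}2,\qquad \varphi(w)=\frac{R(w-b)}{R^2-bw},\qquad \chi(z)=-\frac{(R^2-b^2)V_2(z)}{2\ell RP(z)}.$$
Then $|\varphi(w)|<1$ for $|w|<R$, and $|\chi|<1$ by (7). Define
$$g_w(z)=z\sqrt{P(z)}\,\exp\frac{\ell\chi(z)\varphi(w)}{1-\chi(z)\varphi(w)},\qquad G_w(z)=w-g_w(z)^2.$$
We have $G_b=F$ and $\partial_wG_w|_{w=b}=V$.

Since $\operatorname{Re}\frac{x}{1-x}>-\frac12$ for $|x|<1$, we get $|g_w|^2>R^2P_*e^{-\ell}=2R$ on $|z|=R$. Also, $g_w$ has exactly one zero in the disc. By Rouché's theorem, for $|t|^2<2R$ the equation $g_w(z)=t$ has a unique solution $\Gamma(w,t)$ in $|z|<R$. This solution is simple and depends holomorphically on $(w,t)$. In particular, $F'(z_j)\ne0$ for $0<j<N$.

Call $(x_1,\dots,x_{N-1})$ a *motion* if each $x_j$ is a holomorphic map from the unit disc to $|z|<R$ with $x_j(0)=z_j$, and if $x_1,\dots,x_{N-1}$ and $x_N\equiv0$ are pairwise distinct at every point. Given a motion, let $t_j$ be the holomorphic square root of $x_1-x_{j+1}$ with $t_j(0)=g_b(z_j)$. Then $|t_j|^2<2R$, and $\hat x_j=\Gamma(x_1,t_j)$ satisfies
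$$G_{x_1}(\hat x_j)=x_{j+1},\qquad 1\le j<N.$$
The $\hat x_j$ are nonzero and distinct, so they form another motion.

Differentiation at $0$ gives $\hat x'(0)=\mathcal Lx'(0)$, where
$$(\mathcal Lv)_j=\frac{v_{j+1}-V(z_j)v_1}{F'(z_j)},\qquad v_N=0.$$
Every small vector $v$ is the derivative of a motion. By Cauchy's estimate, all its iterates $\mathcal L^nv$ have entries bounded by $R$. So $\mathcal L$ has no eigenvalue of modulus greater than $1$.

Solving $\mathcal Lv=v/\rho$ recursively from $v_1=1$ shows that $1/\rho$ is an eigenvalue whenever
$$\sum_{j=0}^{N-1}\frac{\rho^jV(z_j)}{(F^j)'(z_1)}=0.$$
This real polynomial therefore has no root in $(0,1)$, and it equals $1$ at $\rho=0$. Hence the sum in (8) is nonnegative.

Finally, (7) persists when a small real polynomial is added to $V_2$. As $z_1,\dots,z_{N-1}$ are distinct and nonzero, some such perturbation strictly lowers the sum. The sum is therefore positive. ∎

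We shall take $R=3$ and $P=a_2$. Since $2\log1.35>0.6$, condition (7) holds if
$$b\ge1.14,\qquad |a_2|\ge0.9,\qquad |V_2|\le0.21\,V_0\qquad\text{on }|z|\le3.\tag{9}$$

### 3.2 Complex estimates

Let $\Sigma$ be the disc $|s-\frac18|\le\frac14$. Using $|s|\le3/8$ for the first two bounds and expanding about $1/8$ for the others, we obtain on $\Sigma$
$$|D|\ge\frac{52+27\varepsilon}{64},\qquad \Big|1-\frac{\alpha s}4\Big|\ge\frac{29+9\varepsilon}{32},$$
$$|(1+\varepsilon s)(1-s)|\le\frac98,\qquad |M|\le0.75+4.68\,\varepsilon.$$
The resulting bound for (3) increases with $\varepsilon$ and is below $2.48$ at $\varepsilon=1/4$. Hence
$$|C_y|\le2.5\,|C|\qquad\text{for }s\in\Sigma.\tag{10}$$

Let $y_0$ be the value of $y$ at $s=1/8$. At this point $D=(60+11\varepsilon)/64$, the value of $\nu$ decreases with $\varepsilon$, and that of $C$ increases. Evaluation at $\varepsilon=0$ and $\varepsilon=1/4$ gives
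$$y_0<0.1358,\quad 0.847<\nu(y_0)<0.874,\quad 0.45<C(y_0)<0.504,\quad 1.05<B(y_0)<1.15.$$
Introduce the majorants
$$\bar C(t)=0.504e^{2.5t},\qquad \bar\nu(t)=0.874+2\int_0^t\bar C,\qquad \bar s(t)=\int_0^t\bar\nu,$$
and $\bar B=\bar\nu^2+(\frac34+2\bar s)\bar C$. At $r=0.243$ they satisfy
$$\bar C(r)<0.926,\quad \bar\nu(r)<1.212,\quad \bar s(r)<0.2493,\quad \bar B(r)-\bar B(0)<1.5.$$

Continue the solution of $s_y=\nu(s)$ from $y_0$ over growing complex discs. As long as $s\in\Sigma$, integration of (10) along rays bounds $|C|$, $|\nu|$ and $|s-\frac18|$ by their majorants at $t=|y-y_0|$. Since $\bar s(r)<1/4$, the solution stays in the interior of $\Sigma$ and is holomorphic near
$$\Omega=\{|y-y_0|\le r\}.$$
From $B_y=-6\nu C+(1-2s)C_y$ we also get
$$|B_y(y)|\le\bar B'(|y-y_0|)\qquad\text{on }\Omega.\tag{11}$$

If $s_\xi\ge1/8$, the right side of (4) is at most $294\varepsilon/(60+11\varepsilon)<1.172$, and $A(\xi)<1.2875$. This gives $W<1.56$.

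Assume now that $W\ge1.68$. Then $s_\xi<1/8$, and $b\ge W^2-W>1.14$ by (5). The number $\lambda=1/A(\xi)$ satisfies
$$0.71<\frac1{A(0)}\le\lambda\le\frac1{1+1.05\varepsilon},\qquad \varepsilon\lambda<0.1981.\tag{12}$$

The disc $|z|\le3$ corresponds to $|y-\eta|\le3\eta/W$. It lies in $\Omega$, because
$$y_0-\eta+3\eta/W\le 3y_0/1.68<r.$$
Integrating (11) along the segment from $\eta$ to $y$ gives $|B(y)-B(\eta)|<1.5$ on this disc. Thus $|a-1|\le\omega$, where $\omega=1.5\,\varepsilon\lambda<0.3$. Since $a(0)=1$, the Schwarz lemma yields
$$|a-1|\le\frac{\omega|z|}3,\qquad |a_1-1|\le\frac{\omega|z|}6,\qquad |a_2-1|\le\frac{\omega|z|}9\le0.1.\tag{13}$$

We collect the consequences as follows.

**Proposition 3.** *Let $m\ge5$. If $W\le1.68$, then (6) holds. If $W\ge1.68$, then the first two conditions in (9) hold, and the critical orbit, if periodic, lies in $(-3,3)$.*

*Proof.* The number $W$ is continuous in $\kappa$ and tends to infinity with it. By Proposition 1, it suffices to prove the first claim when $W=1.68$. On $[0,\eta]$ we have $\nu\le1$ and $C\le5/8$, so $|B_y|\le5.32$ by (10). Therefore
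$$\theta-1\le5.32\,\varepsilon\lambda\eta/3<0.05.$$
Now (5) gives $b<1.284$, and so $Z<0.99$.

For $W\ge1.68$, only the claim about the orbit remains. A periodic critical orbit consists of positive outputs, so $-W<z_j\le b$. If $b\ge3$, concavity and (13) give
$$z_2\le b-3a_2(3)b\le-1.7b<-W,$$
a contradiction. Hence $b<3$, and $W^2-W\le b$ gives $W<3$. ∎

### 3.3 The effects of speed and of entry

Let $W\ge1.68$, and consider a smooth family $f_t$ with $f_0=f$. In the coordinate $z$ of $f$, its derivative at $t=0$ is $U=\kappa A(\xi)\,\partial_tf_t$. Conjugation by affine maps $z\mapsto z+t(\beta+\gamma z)+O(t^2)$ replaces $U$ by
$$V=U+\beta(1-F')+\gamma(F-zF').$$
If $V'(0)=0$, these maps can be chosen to keep the critical point at $0$. If that point has period $N$, the sum in (8) then equals
$$\frac{\partial_tF_t^N(0)|_{t=0}}{(F^{N-1})'(z_1)}.$$
So (8) implies that $e_N$ has the sign of $t$ for small $t$.

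**Speed.** The deformation $\kappa\,\partial_\kappa f$ gives $U=F-z$. With $\beta=1/2$ and $\gamma=1$ we obtain $V^\kappa=V_0^\kappa+z^2V_2^\kappa$, where
$$V^\kappa_0=2b+\tfrac12,\qquad V_2^\kappa=\frac{a_1-1}z+2(a_1-a_2).$$
Since $a_1-a_2=\int_0^1(2t-1)(a(tz)-1)\,dt$, estimate (13) gives
$$|V_2^\kappa|\le\omega/6+\omega/2\le0.2.\tag{14}$$

**Entry.** We measure the effect of decreasing $m$. By (1), $\partial_mf=-\kappa qS_q/(2(m-1+s))$. Hence
$$-2(m-1+s_\xi)\,\partial_mf=\kappa qS_q-\kappa\varepsilon(s-s_\xi)J(s),$$
where
$$J=\frac{yS_y}{1+\varepsilon s}=\frac{s(1-s)(1-2s)}D.$$
Using $\kappa S_q=f'-1+2\kappa q$, we find
$$U=(W+z)\big(F'-1+2\lambda(W+z)\big)-Tz-z^2\tau(z).$$
Here, with square brackets denoting divided differences,
$$T=\varepsilon^2\lambda W\,\frac{\nu(\eta)J(s_\xi)}\eta\in\Big[0,\frac{\lambda W}{16}\Big],$$
$$\frac{\tau}{\lambda\varepsilon^2}=\Big(\frac{s-s_\xi}{y-\eta}\Big)^2J[s,s_\xi]+J(s_\xi)\,\frac{s-s_\xi-\nu(\eta)(y-\eta)}{(y-\eta)^2}.$$

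At $s=\frac18+u$, the numerator of $J$ is $\frac{21}{256}+\frac{11}{32}u-\frac94u^2+2u^3$. Its divided difference between $s\in\Sigma$ and $s_\xi\in[0,\frac18]$ thus has modulus at most $45/32$. Moreover, $0\le J(s_\xi)\le0.0875$, $|D[s,s_\xi]|\le1/2$ and $|D|\ge13/16$. Hence
$$|J[s,s_\xi]|\le\frac{16}{13}\Big(\frac{45}{32}+\frac{0.0875}2\Big)<1.79,$$
$$|\tau|\le\lambda\varepsilon^2\,(1.212^2\cdot1.79+0.0875\cdot0.926)<0.137.$$

Put $E=4\lambda W-1-T>0$, and choose $\beta=W-E/2$ and $\gamma=2-2\lambda\in(0,1)$. Substitution gives $V^m=V_0^m+z^2V_2^m$ with
$$V_0^m=2\lambda(W^2-W)+(2-2\lambda)b+\frac{1+T}2,$$
$$V_2^m=E\,\frac{1-a_1}z+2(1-\gamma)(1-a_1)+\gamma(1-a_2)-\tau.$$
By (13),
$$|V_2^m+\tau|\le\omega\Big(\frac{4\lambda W-1}6+1-\frac{2\gamma}3\Big)=\varepsilon\lambda^2(W+2)-\frac34\varepsilon\lambda.$$
The right side increases with $\lambda$ in the range (12). Along $\lambda=1/(1+1.05\varepsilon)$, its derivative in $\varepsilon$ is $\lambda^2\big((2\lambda-1)(W+2)-\frac34\big)>0$. Its value there at $\varepsilon=1/4$ is below $0.157W+0.166$. Together with $b\ge W^2-W$, this proves
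$$V_0^m\ge2\big(W-\tfrac12\big)^2,\qquad |V_2^m|\le0.157W+0.303.\tag{15}$$

**Proposition 4.** *For every real $m\ge5$, the entropy $h(\kappa,m)$ is nondecreasing in $\kappa$, and*
$$h(\kappa,m+1)\le h\big((1+1/m)^{1/200}\kappa,\;m+1\big)\le h(\kappa,m).$$

*Proof.* Consider two kinds of paths in the region $m\ge5$. On the first, $m$ is fixed and $\kappa$ increases. On the second, $m$ decreases and $\kappa m^{-1/200}$ is fixed. It suffices to show that the entropy is locally nondecreasing along both.

Near a point with $W\le1.68$ the entropy vanishes, by Propositions 1 and 3 and the openness of (6).

Suppose that $W>1.68$ and that the critical point is periodic. Then $1.14<b<3$. On the first path, (14) gives (9). On the second, a positive multiple of the deformation gives $V=V^m-\delta V^\kappa$ with
$$\delta=\frac{m-1+s_\xi}{100\,m}<0.01.$$
By (14) and (15),
$$\frac{|V_2|}{V_0}\le\frac{0.157W+0.305}{2(W-\frac12)^2-0.065}<0.21,$$
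since the fraction decreases in $W$ and is below $0.2092$ at $W=1.68$. So Proposition 2 applies on both paths.

Fix $n$, and consider $(e_1,\dots,e_n)$ near a point with $W>1.68$. If no entry vanishes at that point, the vector is locally constant. Otherwise let $e_N$ be the first zero entry. The earlier entries are locally constant, while $e_N$ passes from $-1$ through $0$ to $1$.

The vector is therefore lexicographically nondecreasing on every part of the path where $W>1.68$. As $n$ is arbitrary, so is the kneading sequence, and (K1) completes the proof. ∎

## 4 Games of Two to Six Firms

It remains to compare $m$ with $m+1$ for $m=1,2,3,4$. Here one entrant changes the map so much that a few sample points suffice. Every number below is a rounded value of an explicit formula from Section 2.

**Lower bounds.** Choose shares $\sigma_0<\frac1{m+1}<\sigma_1$ and $\sigma_2<\frac1{m+1}$, and put $x_i=q(\sigma_i)$. If
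$$f(x_0)\ge x_1,\qquad f(x_1)\le x_2\tag{16}$$
at some speed, then (16) holds at all higher speeds, because $\psi(x_0)>0>\psi(x_1)$. Table 1 lists six instances.

**Table 1.** Sample points satisfying (16).

| $m$ | $\kappa$ | $(\sigma_0,\sigma_1,\sigma_2)$ | $f(x_0)$ | $x_1$ | $f(x_1)$ | $x_2$ |
|---|---|---|---|---|---|---|
| 1 | 2.80 | (0.36, 0.59, 0) | 0.7110 | 0.7078 | −0.0175 | 0 |
| 2 | 3.81 | (0.235, 0.414, 0) | 0.6439 | 0.6431 | −0.0083 | 0 |
| 3 | 4.72 | (0.175, 0.317, 0) | 0.5845 | 0.5839 | −0.0032 | 0 |
| 4 | 5.52 | (0.137, 0.2565, 0) | 0.5372 | 0.5368 | −0.0012 | 0 |
| 3 | 4.50 | (0.175, 0.31, 0.06) | 0.5705 | 0.5672 | 0.0820 | 0.0888 |
| 4 | 5.13 | (0.137, 0.248, 0.065) | 0.5177 | 0.5154 | 0.1094 | 0.1177 |

By (K4), the first four rows give $h\ge\log2$ from the listed speeds onward.

In the last two rows, (16) gives $\xi<q^*$ and $\xi_2\le x_2$. In the fifth row, $f(x_2)<0.318<q^*=\sqrt3/4$ for $\kappa\le4.72$. In the sixth, $f(x_2)<0.377<q^*=0.4$ for $\kappa\le5.52$. Concavity then gives $\xi_3<q^*$. By (K3),
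$$h(\kappa,3)\ge\tfrac12\log2\ \text{ on }[4.5,4.72],\qquad h(\kappa,4)\ge\tfrac12\log2\ \text{ on }[5.13,5.52].\tag{17}$$

**Zero entropy.** A choice of $s_\xi$ determines $\kappa$ by (4), then $b=\kappa^2A(\xi)\psi(\xi)$, and then $\theta$ by (5). By Proposition 1, the entropy vanishes at all speeds up to those in Table 2.

**Table 2.** Sample points satisfying (6).

| $m$ | $s_\xi$ | $\kappa$ | $b$ | $\theta$ | $Z$ |
|---|---|---|---|---|---|
| 2 | 0.25 | 2.9435 | 1.128 | 1.185 | 0.39 |
| 3 | 0.183 | 3.8147 | 1.249 | 1.082 | 0.84 |
| 4 | 0.145 | 4.5038 | 1.267 | 1.046 | 0.90 |
| 5 | 0.12 | 5.1308 | 1.285 | 1.030 | 0.97 |

**Intermediate upper bounds.** Let $m=4$ and $4.5\le\kappa\le4.72$, so that $\xi<q^*$. The share $s_\xi=0.143$ corresponds to the higher speed $4.7470$, at which the maximum of $f$ is $0.4996$. Hence, in our range,
$$\xi_1<q(0.242)\approx0.5005,\qquad \xi_2>0.184>q(0.09)\approx0.1658.$$
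Since $f(q(0.09))>0.41>q^*$, concavity gives $\xi_3\ge q^*$.

Next let $m=5$ and $\kappa=5.52$. The share $s_\xi=0.1177$ corresponds to the speed $5.5209$, at which the maximum of $f$ is $0.4707$. Hence
$$\xi_1<q(0.205)\approx0.4715,\qquad \xi_2>0.144>q(0.068)\approx0.1421.$$
Since $f(q(0.068))>0.38>q^*\approx0.3727$, we again have $\xi_3\ge q^*$.

By (K3), and by Proposition 4 in the second case,
$$h(\kappa,4)\le\tfrac12\log2\ \text{ on }[4.5,4.72],\qquad h(\kappa,5)\le\tfrac12\log2\ \text{ on }(0,5.52].\tag{18}$$

We can now prove the main result.

**Proposition 5.** *In the game of one gradient firm and $m$ rational firms, for every integer $m\ge1$ and every $\kappa>0$,*
$$h(\kappa,m+1)\le h(\kappa,m).$$
*Moreover, for every $h_0\in[0,\log2)$,*
$$\{\kappa>0:h(\kappa,m)\le h_0\}\subsetneq\{\kappa>0:h(\kappa,m+1)\le h_0\}.$$

*Proof.* For $m\ge5$ the inequality is part of Proposition 4. The set on the left is then an interval. It is nonempty by Proposition 1, and bounded because (K4) applies for large $\kappa$. By Proposition 4, entry multiplies its right endpoint by at least $(1+1/m)^{1/200}$, so the inclusion is strict.

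For $m=1,2,3,4$, let $(\kappa',\kappa'')$ be
$$(2.8,\,2.8),\qquad(3.81,\,3.81),\qquad(4.5,\,4.72),\qquad(5.13,\,5.52),$$
respectively. Three cases cover all speeds.

- If $\kappa\le\kappa'$, then $h(\kappa,m+1)=0$ by Table 2.
- If $\kappa\ge\kappa''$, then $h(\kappa,m+1)\le\log2\le h(\kappa,m)$ by (K1) and Table 1.
- If $m\in\{3,4\}$ and $\kappa'\le\kappa\le\kappa''$, then $h(\kappa,m+1)\le\frac12\log2\le h(\kappa,m)$ by (17) and (18).

For every $h_0\in[0,\log2)$, these bounds give $h(\kappa,m+1)\le h_0<h(\kappa,m)$ at $\kappa=\kappa'$ or at $\kappa=\kappa''$. So the inclusion is again strict. ∎

## 5 Game of Two Gradient Firms

Finally, let $m\ge2$ be an integer, and let the entrant be a second gradient firm with the same speed. The total supply is the smooth function of $q_1+q_2$ determined by
$$q_1+q_2=Q\Big(1-\frac m{1+Q^2}\Big),\qquad Q\ge\sqrt{m-1}.$$
The game is described by $\mathbf q\mapsto\mathbf q+\kappa\Psi(\mathbf q)$, where
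$$\Psi_i=q_i\Big(\frac{Q-q_i}{Q^2}-q_i\Big),\qquad i=1,2.$$

At the positive equilibrium $q_1=q_2=\sqrt{m+1}/(m+2)$, the Jacobian matrix of $\Psi$ has the eigenvalues
$$-\frac1{\sqrt{m+1}},\qquad -\frac{(m+2)\sqrt{m+1}}{m^2+2m+2}.$$
The second has the larger modulus. Hence both multipliers of the equilibrium lie in $(-1,1)$ exactly when
$$\kappa<\frac{2(m^2+2m+2)}{(m+2)\sqrt{m+1}}.\tag{19}$$

**Proposition 6.** *Let $m\ge2$. The entry of a second gradient firm with the same speed strictly enlarges the stability region. For all sufficiently large $\kappa$, it raises the entropy of the nonnegative trajectories from $\log2$ to at least $\log4$.*

*Proof.* The bound in (19) exceeds that in (2), because
$$4m(m+1)(m^2+2m+2)^2-(m+2)^2(2m^2+m+1)^2=11m^4+26m^3+19m^2+4m-4>0.$$

Before entry, the entropy equals $\log2$ for large $\kappa$, by (K1) and (K4). After entry, we use the idea of the anti-integrable limit [1]. The map $\Psi$ vanishes at $(0,0)$, $(q^*,0)$, $(0,q^*)$ and the positive equilibrium. All four zeros are nondegenerate: at the first three, the Jacobian matrix is triangular with diagonal entries $1/Q$ or $\psi'(q^*)$.

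Fix a square $\Lambda=[0,L]^2$ with $L$ larger than all their coordinates. For large $\kappa$ and $\mathbf q'\in\Lambda$, the implicit function theorem gives a solution of
$$\Psi(\mathbf q)+\mathbf q/\kappa=\mathbf q'/\kappa$$
near each zero. Its derivative in $\mathbf q'$ is $O(1/\kappa)$, uniformly on $\Lambda$. If a coordinate $q_i$ is near $0$, then $q_i'=q_i(1+\kappa\,\partial\Pi_i/\partial q_i)$ with positive marginal profit, so $q_i\ge0$.

We thus obtain four inverse branches that contract $\Lambda$ into disjoint subsets of itself. On their limit set, the game is conjugate to the full shift on four symbols. ∎

## 6 Concluding Remarks

For one gradient firm facing rational rivals with identical costs, the nesting of stability regions has a counterpart at every level of entropy. In particular, each rational entrant strictly enlarges the region of zero entropy, so it cannot turn a market without topological chaos into one with it. Proposition 6 shows that local stability and entropy can also rank two markets in opposite ways.

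Topological entropy counts all feasible trajectories, including those on repellers such as the set in Proposition 6. We make no claim about the Lyapunov exponent of a typical trajectory. We have proved monotonicity in the speed only for $m\ge5$. The best response, adaptive and local monopolistic approximation mechanisms of [8] add state variables, so kneading theory does not apply to them, and we leave their effect on entropy open.

## References

[1] S. Aubry and G. Abramovici. Chaotic trajectories in the standard map. The concept of anti-integrability. *Physica D*, 43:199–219, 1990.

[2] M. Benedicks and A. Rodrigues. Topological entropy for power-law unimodal maps. arXiv:2605.12238.

[3] J. S. Cánovas and D. López Medina. Topological entropy of Cournot-Puu duopoly. *Discrete Dynamics in Nature and Society*, Article 506940, 2010.

[4] F. Cavalli, A. Naimzada, and M. Pireddu. Heterogeneity and the (de)stabilizing role of rationality. *Chaos, Solitons & Fractals*, 79, 2015.

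[5] P. Collet and J.-P. Eckmann. *Iterated Maps on the Interval as Dynamical Systems*. Birkhäuser, 1980.

[6] A. Douady and J. H. Hubbard. On the dynamics of polynomial-like mappings. *Annales Scientifiques de l'École Normale Supérieure*, 18:287–343, 1985.

[7] G. Levin, W. Shen, and S. van Strien. Positive transversality via transfer operators and holomorphic motions with applications to monotonicity for interval maps. *Nonlinearity*, 33, 2020. arXiv:1902.06732.

[8] X. Li. Stability analysis of heterogeneous oligopoly games of increasing players with quadratic costs. arXiv:2112.13844.

[9] X. Li and Y. Jiang. Influence of rationality levels on dynamics of heterogeneous Cournot duopolists with quadratic costs. arXiv:2212.07128.

[10] D. A. Mendes, V. M. Mendes, J. Sousa Ramos, and O. Gomes. Computing topological entropy in asymmetric Cournot duopoly games with homogeneous expectations. *Advanced Studies in Pure Mathematics*, 53:159–168, 2009.

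[11] J. Milnor and W. Thurston. On iterated maps of the interval. In *Dynamical Systems*, Lecture Notes in Mathematics 1342, pages 465–563. Springer, 1988.

[12] W. de Melo and S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.

[13] F. Tramontana, A. Elsadany, B. Xin, and H. Agiza. Local stability of the Cournot solution with increasing heterogeneous competitors. *Nonlinear Analysis: Real World Applications*, 26:150–160, 2015.

[14] M. Tsujii. A simple proof for monotonicity of entropy in the quadratic family. *Ergodic Theory and Dynamical Systems*, 20:925–933, 2000.

[15] Monotonicity of entropy and density of hyperbolicity for $|x|^\ell+c$. Preprint, arXiv:2612.28929.
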